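# Four Waves Identify the Dynamic Spatial Panel Model under Arbitrary Separable Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a short dynamic spatial panel whose disturbances have covariance $\Sigma\otimes\Omega$. The $T\times T$ matrix $\Sigma$ and the $N\times N$ matrix $\Omega$ are both unknown and unstructured, and the initial outcome may depend on the disturbances in any way. Without instruments, such disturbances leave a purely dynamic model and a purely spatial model unidentified. We show that the combined model is globally identified from four waves, on any network with five distinct real eigenvalues, provided the reduced-form effect of lagged neighbors is nonzero and of known sign. Three waves are insufficient on every network. Under a rank condition on the network, a nearest-Kronecker-product estimator is $\sqrt N$-consistent uniformly over initial conditions and well-conditioned $\Sigma$ and $\Omega$. We also derive feasible normal inference. With more waves, $\sqrt N$-consistency extends to common shocks with unrestricted loadings and to spatial filters of any order.

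## 1 Introduction

Persistence in a panel can reflect state dependence or serially correlated unobservables (Heckman, 1981). Similarity among neighbors can reflect spillovers or spatially correlated unobservables (Manski, 1993). Without instruments, neither ambiguity can be resolved on its own unless the correlation is restricted. A free $T\times T$ covariance matrix absorbs any autoregressive coefficient, and a free $N\times N$ covariance matrix absorbs any spatial coefficient. This paper shows that the two ambiguities can be resolved together, with both matrices free.

Our starting point is Bai and Chen (2026), who read a dynamic spatial panel both as $N$ simultaneous equations and as $T$ equations observed on $N$ units. In their quasi-likelihood, the $T\times T$ covariance is low rank plus diagonal, and the $N\times N$ covariance is the identity or that of a spatial autoregression. Residual loadings are independent across units given the initial outcome, and global identification is assumed. We retain the Kronecker product of the two covariance matrices, drop the models for both matrices and for the initial outcome, and prove three things.

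1. Four waves identify the spatial, dynamic and lagged spatial coefficients globally, for every $\Sigma$ and $\Omega$. The number of common shocks inside $\Sigma$ may exceed $T$. Neither the number of waves, the condition on the coefficients, nor separability can be dropped.
2. A single network suffices for estimation at the parametric rate. The estimation error is bounded pathwise by a quantity that does not involve the initial outcome.
3. The same rate holds with $6\bar r+4$ waves when $\bar r$ further shocks have arbitrary loadings, and with six waves for spatial filters of any order.

The source of identification is that structural persistence varies with spatial scale. Along an eigenvector of the weights matrix, the outcome is a scalar autoregression whose coefficient depends on the eigenvalue. Its disturbance has the same serial correlation at every eigenvalue. It is natural that differences among these coefficients should be detectable. We prove that their level is determined as well, without stationarity and without information on how the process began.

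The fixed-$T$ spatial methods of Kuersteiner and Prucha (2020), Li and Yang (2021) and Li, Miao and Yang (2026) use serially uncorrelated innovations and parametric spatial error processes. The first of these allows endogenous networks and sequentially exogenous regressors, which we do not. In panels without spatial interaction, Bai and Mones (2025) prove global identification for almost every path of $r$ factors from $2r+2$ waves. Bai and Mones (2026) and Hayakawa and Yamagata (2026) add parametric moving-average errors. Valid instruments identify spatial coefficients without covariance restrictions (Kelejian and Prucha, 1998; Bramoullé, Djebbari and Fortin, 2009). Our argument uses no regressors.

Two earlier contributions each free one of the two matrices. Yang and Lee (2017) allow an unrestricted cross-equation covariance in simultaneous spatial autoregressions. With periods read as equations, this corresponds to free $\Sigma$, $\Omega=I_N$ and an exogenous initial outcome. Dou, Parrella and Yao (2016) leave $\Omega$ free, but let $T\to\infty$ and require disturbances to be uncorrelated with lagged outcomes. We know of no result that frees both.

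We borrow several ideas. Identification from variation in second moments appears in Rigobon (2003) and Graham (2008). Identity (2) below is a version of the cross relation used in blind channel identification (Xu, Liu, Tong and Kailath, 1995). The criterion is the Kronecker approximation of Van Loan and Pitsianis (1993), and the covariance estimator is of the type in Conley (1999).

Section 2 presents the model and Section 3 establishes identification. Section 4 develops estimation and inference, Section 5 gives the extensions, and Section 6 concludes. Technical proofs are in the appendix.

## 2 Dynamic Spatial Panel Model with Separable Dependence

### 2.1 Model

We observe $T+1$ waves $y_0,\dots,y_T\in\mathbb R^N$ and an $N\times N$ weights matrix $W$. The model is

$$y_t=\rho Wy_t+\phi y_{t-1}+\xi Wy_{t-1}+\mu_t+v_t,\qquad t=1,\dots,T.\tag{1}$$

The mean $\mu_t$ lies in a known subspace $\mathcal Z\subset\mathbb R^N$. For example, $\mathcal Z$ may be spanned by a constant, region dummies, the regressors of all periods and their spatial lags. We condition throughout on $W$, $\mathcal Z$ and the $\mu_t$.

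Let $\theta=(\rho,\phi,\xi)'$, $b(w)=1-\rho w$ and $c(w)=\phi+\xi w$. We consider values for which $b(W)$ is nonsingular. The transition matrix is $\Phi=b(W)^{-1}c(W)$, and

$$\frac{c(w)}{b(w)}=\phi+\frac{\Delta\, w}{1-\rho w},\qquad \Delta:=\xi+\rho\phi .$$

Thus $\Delta$ is the first-order reduced-form effect of lagged neighbors. The case $\Delta=0$ is the separable filter of Parent and LeSage (2012). When $\xi=0$, the condition $\Delta\ne0$ says that state dependence and spillovers are both present. Bai and Chen (2026) estimate $\Delta$ between $0.152$ and $0.173$ in their version of (1).

### 2.2 Disturbances and the Initial Condition

**Assumption 1 (Separable disturbances).** $\mathbb E v_t=0$ and $\mathbb E v_tv_s'=\Sigma_{ts}\Omega$, where $\Sigma$ and $\Omega$ are unknown positive definite matrices.

Nothing is assumed about $y_0$. It may be correlated with the future disturbances of every unit, as is typical when a process with serially correlated disturbances has been running for a long time.

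The baseline model of Bai and Chen is the case $\xi=0$, $\Omega=I_N$ and $\Sigma=F\Sigma_\eta F'+D_\varepsilon$ with $D_\varepsilon$ diagonal. There one also conditions on $y_0$ and on the factor path $F$, and $\mathcal Z$ contains the controls in their loading projection. The covariance in their spatial-error extension has $\Omega=(I-\psi W)^{-1}(I-\psi W')^{-1}$.

Define the residuals $u_t(\theta)=b(W)y_t-c(W)y_{t-1}$. We call a law of $(y_0,\dots,y_T)$ *compatible with* $\theta$ if $\operatorname{Cov}(u_t(\theta),u_s(\theta))=\Sigma_{ts}\Omega$ for some positive definite $\Sigma$ and $\Omega$.

### 2.3 A Transformation That Removes the Initial Condition

Tildes denote objects belonging to a second parameter value. Polynomials in $W$ commute, so for any data and $t=1,\dots,T-1$,

$$\tilde b(W)u_{t+1}(\theta)-\tilde c(W)u_t(\theta)=b(W)u_{t+1}(\tilde\theta)-c(W)u_t(\tilde\theta).\tag{2}$$

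This identity links the two sets of residuals without reference to $y_0$.

We represent linear combinations of periods by polynomials. Let $\mathcal P_j$ be the real polynomials in $x$ of degree at most $j$, and identify $\mathbb R^T$ with $\mathcal P_{T-1}$ by letting $x^{t-1}$ stand for period $t$. Write $\langle\cdot,\cdot\rangle_\Sigma$ for the bilinear form with matrix $\Sigma$, and $\Sigma[p]=\langle p,p\rangle_\Sigma$. These forms are extended to complex coefficients without conjugation.

Put $\ell_w(x)=b(w)x-c(w)$. For $p,p^*\in\mathcal P_{T-2}$, define

$$P(w,p)=\Sigma[\tilde\ell_w\,p],\qquad Q(w,p)=\tilde\Sigma[\ell_w\,p],$$

$$(P\wedge Q)(w,p,p^*)=P(w,p)Q(w,p^*)-P(w,p^*)Q(w,p).$$

**Remark 1 (Notation).** The norm $\|\cdot\|$ is the Euclidean norm of the entries of a matrix or the coefficients of a polynomial, and $\|\cdot\|_{\rm op}$ is the operator norm. The set $\Theta$ is compact, and $\Delta$ is nonzero and has one sign on it. The letter $C$ denotes positive constants that depend only on $\Theta$, $T$ and the constants in the assumptions.

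## 3 Global Identification

### 3.1 Sufficiency of Four Waves

The following lemma, proved in Appendix A, is the main step.

**Lemma 1 (Rigidity).** *Let $T=3$ and $\theta,\tilde\theta\in\Theta$. Let $\Sigma$ have eigenvalues in $[1/K,K]$, and let $\tilde\Sigma\succeq0$ with $\|\tilde\Sigma\|=1$. Then*

$$\|\tilde\theta-\theta\|+\min_{\lambda\in\mathbb R}\|\tilde\Sigma-\lambda\Sigma\|\le C\,\|P\wedge Q\|.$$

**Theorem 1 (Global identification).** *Let $T\ge3$, and let $W$ have at least five distinct real eigenvalues. If a law is compatible with both $\theta$ and $\tilde\theta$, where $\Delta\neq0$ and $\Delta\tilde\Delta\ge0$, then $\tilde\theta=\theta$.*

*Proof.* Use the first four waves. Let $q'W=wq'$ with $w$ and $q\ne0$ real, and let $p=p_1+p_2x$. Multiply (2) by $p_tq'$, sum over $t=1,2$ and take variances:

$$(q'\Omega q)\,P(w,p)=(q'\tilde\Omega q)\,Q(w,p).$$

Hence $P\wedge Q$ vanishes at five values of $w$. Its degree in $w$ is at most four, so it vanishes identically. If $\tilde\Delta\ne0$, rescale $\tilde\Sigma$ and apply Lemma 1 with $\Theta=\{\theta,\tilde\theta\}$.

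Suppose $\tilde\Delta=0$. Lemma A.1(a), with the two parameter values exchanged, gives $P=\lambda Q$. Since $\tilde\ell_w=(1-\tilde\rho w)(x-\tilde\phi)$, the polynomial $P(w,1)$ is a positive multiple of $(1-\tilde\rho w)^2$. Since $\Delta\ne0$, the polynomial $Q(w,1)$ has degree exactly two and no real root. This is a contradiction. ∎

The eigenvalue condition holds for every connected undirected network of diameter at least four with nonnegative weights, row-normalized or not. In that case $W$ is similar to a symmetric matrix and $I,W,\dots,W^4$ are linearly independent. The theorem does not require dynamic stability, and it has no exceptional set of covariance matrices.

### 3.2 Necessity of the Conditions

**Proposition 1 (Sharpness).**

1. *Three waves. Let $T\le2$. For any $W$, and any $\theta$ and $\tilde\theta$ that differ only in $\phi$, some Gaussian law is compatible with both.*
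2. *Zero effect. For any $W$ and $T$, one Gaussian law is compatible with every $\theta$ having $\Delta=0$.*
3. *Unknown sign. Let $W$ be symmetric, $\phi\ne0$, $\Phi$ nonsingular and $s>\|\Phi\|_{\rm op}$. For any $T$, some Gaussian law is compatible with both $\theta$ and $\tilde\theta=(-\xi,\ s^2,\ -s^2\rho)'/\phi$. Here $\tilde\Delta=-s^2\Delta/\phi^2$.*
4. *Two separable components. Let $W$ be symmetric. For any $T$, there is a Gaussian law under which the residual covariance at every $\theta$ is a sum of two Kronecker products of positive semidefinite matrices.*

The proof is in Appendix B. In part 3, $\tilde\Phi=s^2\Phi^{-1}$, so both values can be dynamically stable. Stability therefore cannot replace the sign restriction.

## 4 Inferential Theory under Large $N$ and Fixed $T$

Theorem 1 concerns population covariances, whereas the data are one draw on one network and $\Omega$ has $N(N+1)/2$ free entries. We now show that fifteen traces involving $\Omega$ carry enough information. The true value is $\theta_0\in\Theta$.

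### 4.1 Sample Criterion

Let $A$ be the orthogonal projection onto the complement of $\mathcal Z+W\mathcal Z+\dots+W^4\mathcal Z$. Define the $5T\times5T$ matrix $\widehat G(\theta)$ and the $5\times5$ matrix $S_N$ by

$$\widehat G(\theta)_{(t,j),(s,k)}=\frac1N\big(W^ju_t(\theta)\big)'A\,W^ku_s(\theta),\qquad (S_N)_{jk}=\frac1N\operatorname{tr}\big(W^j\Omega W^{k\prime}\big),$$

for $0\le j,k\le4$. The estimator $\widehat\theta$ is any minimizer over $\Theta$ of

$$J_N(\theta)=\min_{\tilde\Sigma\succeq0,\ \tilde S\succeq0}\big\|\widehat G(\theta)-\tilde\Sigma\otimes\tilde S\big\|.\tag{3}$$

The inner problem reduces to the leading singular value of a $T^2\times25$ rearrangement of $\widehat G(\theta)$ (Van Loan and Pitsianis, 1993). Once the inner products of the vectors $AW^jy_t$, $j\le5$, have been computed, the cost of evaluating (3) does not depend on $N$.

### 4.2 Uniform $\sqrt N$-Consistency

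**Assumption 2 (Moments).** $(v_1,\dots,v_T)=H(e_1,\dots,e_N)'$, where $H$ is a nonrandom $N\times N$ matrix with $HH'=\Omega$. The vectors $e_i\in\mathbb R^T$ are independent, with mean zero, covariance $\Sigma$ and $\mathbb E\|e_i\|^4\le K$. The eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/K,K]$.

For a polynomial $R(w,z)=\sum_{j,k\le4}R_{jk}w^jz^k$ and a $5\times5$ matrix $S$, write $S\{R\}=\sum R_{jk}S_{jk}$.

**Assumption 3 (Network rank condition).** $\|W\|_{\rm op}\le K$. For every real symmetric polynomial $R(w,z)$ of degree at most two in each variable,

$$\|R(w,w)\|\le K_W\max_{0\le j,k\le2}\big|S_N\{w^jz^kR\}\big|.\tag{4}$$

**Remark 2 (Undirected networks).** Suppose $W$ is symmetric and $N^{-1}\operatorname{tr}f(W)^2\ge\kappa\|f\|^2$ for some $\kappa>0$ and all $f$ of degree at most four. This holds for large $N$ if the eigenvalue distribution converges to a law with at least five support points. Then (4) holds for *every* $\Omega$ allowed by Assumption 2. Indeed, with $f(w)=R(w,w)$,

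$$\frac{\kappa}{K}\|f\|^2\le\frac1N\operatorname{tr}\big(f(W)^2\Omega\big)\le\sqrt5\,\|f\|\max_{j,k\le2}\big|S_N\{w^jz^kR\}\big|.$$

A row-normalized undirected network with bounded degree ratios reduces to this case after each unit's outcome is multiplied by the square root of its relative degree.

**Remark 3 (Directed networks).** Let $R_1,\dots,R_6$ be a basis of the polynomials in Assumption 3. Condition (4) holds if the $6\times6$ matrix $(S_N\{R_aR_b\})$ has a bounded inverse. In general this is a joint condition on $W$ and $\Omega$. It holds for every admissible $\Omega$ and large $N$ if $W$ is normal and its limiting eigenvalue distribution has support with nonempty interior in $\mathbb C$, since then $S_N\{R^2\}\ge\|R(W,W')\|^2/(KN)$.

The next result is deterministic. It is proved in Appendix C by using (2) to eliminate $\tilde S$.

**Proposition 2 (Stability).** *Let $T\ge3$. There are $\eta,C>0$ with the following property. Let $\theta,\tilde\theta\in\Theta$, let $\Sigma$ have eigenvalues in $[1/K,K]$, and let $\tilde\Sigma\succeq0$. Let $S$ be within $\eta$ of a matrix satisfying (4). Then, for any data and any $\tilde S$,*

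$$\|\tilde\theta-\theta\|\le C\max\big\{\|\widehat G(\theta)-\Sigma\otimes S\|,\ \|\widehat G(\tilde\theta)-\tilde\Sigma\otimes\tilde S\|\big\}.$$

**Theorem 2 (Uniform consistency).** *Let $T\ge3$, and let Assumptions 1–3 hold. There is $\eta_0>0$, independent of $N$, such that if $\dim\mathcal Z\le\eta_0N$, then*

$$\sup_{y_0\in\mathbb R^N}\|\widehat\theta-\theta_0\|\le C\epsilon_N,\qquad \mathbb E\,\epsilon_N^2\le C/N,$$

*where $\epsilon_N$ is a function of $v_1,\dots,v_T$ alone.*

*Proof.* Since $AW^j\mu_t=0$, the matrix $\widehat G(\theta_0)$ depends only on the disturbances. Its mean is $\Sigma\otimes S_N^A$, where $(S^A_N)_{jk}=N^{-1}\operatorname{tr}(AW^j\Omega W^{k\prime})$. The rank of $I-A$ is at most $5\dim\mathcal Z$, so $\|S_N^A-S_N\|\le C\dim\mathcal Z/N\le\eta$ for small $\eta_0$.

Put $\epsilon_N=\|\widehat G(\theta_0)-\Sigma\otimes S_N^A\|$. Each entry of $\widehat G(\theta_0)$ has the form $N^{-1}\sum_{i,l}D_{il}e_{it}e_{ls}$ with $\|D\|_{\rm op}\le C$. By independence and the fourth-moment bound, its variance is at most $C\|D\|^2/N^2\le C/N$. Finally, $J_N(\widehat\theta)\le J_N(\theta_0)\le\epsilon_N$, and Proposition 2 applies. ∎

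**Remark 4 (Slopes).** Suppose $\mu_t-X_t\beta$ lies in a known subspace of controls, and let $A_0$ project off that subspace. Let $\widehat\beta$ be the pooled least squares coefficient of $u_t(\widehat\theta)$ on $A_0X_t$. If the smallest eigenvalue of $N^{-1}\sum_tX_t'A_0X_t$ is bounded away from zero and $\sum_t\|y_t\|^2=O_p(N)$, then $\widehat\beta-\beta=O_p(N^{-1/2})$. This is because the least squares map has operator norm $O(N^{-1/2})$, the disturbances have bounded covariance, and $\|u_t(\widehat\theta)-u_t(\theta_0)\|=O_p(1)$.

**Remark 5 (Optimality of the rate).** Take $\xi=0$, $\mu_t=0$, $0<\rho\le1/(2K)$ and $\phi\in[1/4,1/2]$. Let $y_0=\varepsilon_0$ and $v_t=\varepsilon_t-\phi\varepsilon_{t-1}$, with $\varepsilon_t$ independent $\mathcal N(0,I_N)$. The stacked outcome is $\mathcal T_{\rho,\phi}\,\varepsilon$, where $\mathcal T_{0,\phi}=I$. The matrix $\mathcal T$, its inverse and its derivatives have bounded operator norms, so $\|\mathcal T_{\rho,\phi}-\mathcal T_{\rho,\tilde\phi}\|_{\rm op}\le C\rho|\phi-\tilde\phi|$, with $C$ independent of $\rho$. The Kullback–Leibler divergence between the two laws is therefore at most $CN\rho^2(\phi-\tilde\phi)^2$. By Le Cam's two-point bound, every estimator of $\phi$ has worst-case mean squared error at least $\min\{1,(N\rho^2)^{-1}\}/C$. Thus the rate in Theorem 2 is optimal, and its constant must diverge as $\Theta$ approaches $\Delta=0$.

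### 4.3 Asymptotic Normality and Covariance Estimation

For standard errors we add decay of the spatial dependence and convergence of sample moments. We normalize $\Sigma_{11}=1$.

**Assumption 4 (Inference).**

1. $\theta_0$ and $\Sigma$ are fixed, $\theta_0$ is interior to $\Theta$, $\dim\mathcal Z$ is bounded, and $\mathbb E\|e_i\|^8\le K$.
2. $\sum_t\|y_t\|^2=O_p(N)$. The moments $N^{-1}(W^jy_t)'AW^ky_s$, $j,k\le5$, converge in probability to constants, and the limit of $\widehat G(\theta_0)$ is positive definite.
3. There is a known metric on the units whose balls of radius $L$ contain at most $n(L)<\infty$ units, for all $N$. For $D=W$ and $D=H$, we have $\max_i\sum_l(|D_{il}|+|D_{li}|)\le K$ and
$$\lim_{L\to\infty}\sup_N\max_i\sum_{l:\operatorname{dist}(i,l)>L}(|D_{il}|+|D_{li}|)=0.$$

Let $\vartheta$ collect $\theta$ and the free entries of the symmetric matrices $\tilde\Sigma$ and $\tilde S$, with $\tilde\Sigma_{11}=1$. Put $\Psi_N(\vartheta)=\operatorname{vec}(\widehat G(\theta)-\tilde\Sigma\otimes\tilde S)$. Let $\widehat D$ be its Jacobian at the minimizer $\widehat\vartheta$, and let $\widehat\Gamma$ consist of the rows of $-(\widehat D'\widehat D)^{-1}\widehat D'$ that correspond to $\theta$. Let $\widehat r_i\in\mathbb R^{5T}$ collect the $i$th entries of the vectors $AW^ju_t(\widehat\theta)$. Define

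$$\widehat\psi_i=\widehat\Gamma\operatorname{vec}(\widehat r_i\widehat r_i'),\qquad \widehat V=\frac1N\sum_{\operatorname{dist}(i,l)\le L_N}\widehat\psi_i\widehat\psi_l',$$

where $L_N\to\infty$ and $n(L_N)=O(N^{1/4})$.

The raw unit contributions have unknown, heterogeneous means, which would ordinarily bias $\widehat V$. Each of these means is a Kronecker product with first factor $\Sigma$, however, and the limit of $\widehat\Gamma$ annihilates all such products.

**Theorem 3 (Asymptotic normality).** *Let $T\ge3$, and let Assumptions 1–4 hold. There are centered vectors $\psi_i$ such that*

$$\sqrt N(\widehat\theta-\theta_0)=N^{-1/2}\sum_i\psi_i+o_p(1),\qquad \widehat V-V_N=o_p(1),$$

*where $V_N=\operatorname{Var}(N^{-1/2}\sum_i\psi_i)$. If the smallest eigenvalue of $V_N$ is bounded away from zero, then*

$$\widehat V^{-1/2}\sqrt N(\widehat\theta-\theta_0)\Rightarrow\mathcal N(0,I).$$

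The proof is in Appendix D.

## 5 Model Extensions

### 5.1 Common Shocks with Unrestricted Loadings

Shocks absorbed in $\Sigma$ must have loadings that share the spatial covariance $\Omega$. We can add a limited number of shocks free of this restriction. Unit fixed effects cost one wave, because first differences again satisfy (1) and Assumption 1.

For unknown shocks, add $\Lambda f_t$ to (1), where $\Lambda\in\mathbb R^{N\times\bar r}$ and $F=(f_1,\dots,f_T)'\in\mathbb R^{T\times\bar r}$. Let $\widehat\theta$ minimize

$$\min_{\Pi}\ \min_{\tilde\Sigma\succeq0,\ \tilde S\succeq0}\big\|(\Pi\otimes I_5)\widehat G(\theta)(\Pi\otimes I_5)-\tilde\Sigma\otimes\tilde S\big\|$$

over $\Theta$, where $\Pi$ ranges over the orthogonal projections of rank $T-\bar r$ in $\mathbb R^T$.

**Theorem 4 (Unrestricted loadings).** *Let $T\ge6\bar r+3$, let Assumptions 1–3 hold, and let $\dim\mathcal Z/N$ be sufficiently small. With $\epsilon_N$ the function of the disturbances in Theorem 2,*

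$$\sup_{y_0,\Lambda,F}\|\widehat\theta-\theta_0\|\le C\epsilon_N .$$

*Proof.* Choose $\Pi_0$ of rank $T-\bar r$ with $\Pi_0F=0$. The criterion at $(\theta_0,\Pi_0,\Pi_0\Sigma\Pi_0,S_N^A)$ is at most $\epsilon_N$. Hence so is its value at the minimizer $(\widehat\theta,\widehat\Pi,\widehat\Sigma,\widehat S)$.

Requiring $h$, $xh$ and $x^2h$ to lie in the ranges of both $\Pi_0$ and $\widehat\Pi$ imposes at most $6\bar r$ linear conditions on $h\in\mathcal P_{T-3}$. That space has dimension $T-2>6\bar r$, so a solution with $\|h\|=1$ exists. Let $E_h$ be the $T\times3$ matrix with columns $h,xh,x^2h$. It has full column rank for every $h\ne0$, so by compactness its singular values lie in $[1/C,C]$.

Consider the four filtered waves $\sum_{s=0}^{T-3}h_sy_{t+s}$, $t=0,\dots,3$. Their matrix $\widehat G$ is $(E_h'\otimes I_5)\widehat G(\theta)(E_h\otimes I_5)$. Since $\Pi_0E_h=\widehat\Pi E_h=E_h$, it is within $C\epsilon_N$ of $E_h'\Sigma E_h\otimes S_N^A$ at $\theta_0$, and within $C\epsilon_N$ of $E_h'\widehat\Sigma E_h\otimes\widehat S$ at $\widehat\theta$. Apply Proposition 2, with a larger $K$, to the filtered data. ∎

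The bound is pathwise, so the additional factors may be weak, redundant or dependent on the disturbances. We do not claim that $6\bar r+3$ is minimal when $\bar r\ge1$.

### 5.2 Higher-Order Spatial Filters

Identification is not specific to the first-order filter. Let

$$b(w)=1-\rho_1w-\dots-\rho_dw^d,\qquad c(w)=\phi+\xi_1w+\dots+\xi_dw^d,$$

and consider $b(W)y_t=c(W)y_{t-1}+\mu_t+v_t$. The preferred empirical specification of Bai and Chen has $d=2$ and $T=6$.

A common factor of $b$ and $c$ can be moved into $\Omega$, so it must be excluded. Let $\Theta$ be a compact set on which $b$ and $c$ are coprime, $(\rho_d,\xi_d)\ne0$, and $\Delta=\xi_1+\rho_1\phi$ is nonzero with one sign. Use powers of $W$ up to $4d$ in $A$, $\widehat G$ and $S_N$. Replace the degree and index bound two in Assumption 3 by $2d$, and the index bound five in Assumption 4 by $5d$.

**Theorem 5 (Filters of any order).** *Let $T\ge5$. If $W$ has $4d+1$ distinct real eigenvalues, then a law is compatible with at most one $\theta\in\Theta$. With the changes above, Theorems 2 and 3 continue to hold.*

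The proof is in Appendix E. The required number of waves does not grow with $d$.

## 6 Conclusion

When outcomes propagate both over time and across a network, four waves separate that propagation from any separable pattern of correlation in the unobservables. The structural coefficients can then be estimated at the parametric rate without instruments, a factor rank, a spatial error model or a model for the initial outcome.

Separability remains a substantive restriction. Theorem 4 relaxes it by a low-rank term, and Proposition 1 shows that a second unrestricted separable component destroys identification. We make no efficiency claim beyond the rate and report no simulations. Remark 5 implies that precision can be low when $\Delta$ is small, and inference that remains valid near $\Delta=0$ is left open.

## References

Bai, J. and J. C. Chen (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

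Bai, J. and P. Mones (2025). Global identification of dynamic panel models with interactive effects. arXiv:2504.14354.

Bai, J. and P. Mones (2026). Likelihood and order selection for ARMA dynamics in panel models with interactive effects. arXiv:2612.32262.

Bramoullé, Y., H. Djebbari and B. Fortin (2009). Identification of peer effects through social networks. *Journal of Econometrics* 150, 41–55.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. *Annals of Probability* 32, 1985–2028.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics* 92, 1–45.

Dou, B., M. L. Parrella and Q. Yao (2016). Generalized Yule–Walker estimation for spatio-temporal models with unknown diagonal coefficients. *Journal of Econometrics* 194, 369–382.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica* 76, 643–660.

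Hayakawa, K. and T. Yamagata (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.

Heckman, J. J. (1981). Heterogeneity and state dependence. In S. Rosen (ed.), *Studies in Labor Markets*. University of Chicago Press.

Kelejian, H. H. and I. R. Prucha (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics* 17, 99–121.

Kuersteiner, G. M. and I. R. Prucha (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica* 88, 2109–2146.

Li, L., K. Miao and Z. Yang (2026). Dynamic spatial panel data models with interactive fixed effects: M-estimation and inference under fixed or relatively small $T$. Available from the Singapore Management University repository.

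Li, L. and Z. Yang (2021). Spatial dynamic panel data models with correlated random effects. *Journal of Econometrics* 221, 424–454.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. *Review of Economic Studies* 60, 531–542.

Parent, O. and J. P. LeSage (2012). Spatial dynamic panel data models with random effects. *Regional Science and Urban Economics* 42, 727–738.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.

Van Loan, C. F. and N. Pitsianis (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 293–314. Kluwer.

Xu, G., H. Liu, L. Tong and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.

Yang, K. and L.-F. Lee (2017). Identification and QML estimation of multivariate and simultaneous equations spatial autoregressive models. *Journal of Econometrics* 196, 196–214.

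# Appendix: Technical Details

## A Proof of the Rigidity Lemma

The first lemma covers filters of any order $d$. Let $\ell_\infty$ be the coefficient of $w^d$ in $\ell_w$. On $\Theta$ we have $\ell_w\neq0$ for every $w\in\mathbb C\cup\{\infty\}$, and $\ell_w$ takes infinitely many directions as $w$ ranges over $\mathbb R$. For $d=1$, both facts follow from $\Delta\ne0$.

We use the standard fact that a nondegenerate quadratic form on $\mathbb C^T$ cannot vanish on a subspace of dimension greater than $T/2$.

**Lemma A.1 (Proportionality).** *Let $T\ge3$ and $\theta,\tilde\theta\in\Theta$, and let $\Sigma$ have eigenvalues in $[1/K,K]$.*

*(a) Let $Q^*(w,p)$ be any real polynomial that has degree at most $2d$ in $w$ and is a quadratic form in $p$. Then $\min_\lambda\|Q^*-\lambda P\|\le C\|P\wedge Q^*\|$.*

*(b) For every real symmetric $\Sigma^*$, the polynomial $(w,p)\mapsto\Sigma^*[\ell_wp]$ has norm at least $\|\Sigma^*\|/C$.*

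*(c) Let $\tilde\Sigma\succeq0$ with $\|\tilde\Sigma\|=1$, and let $\epsilon=\|P\wedge Q\|$ be sufficiently small. Then for some $\lambda\in[1/C,C]$, the matrix $\Sigma^*=\tilde\Sigma/\lambda$ satisfies*

$$\big\|\Sigma^*[\ell_wp]-\Sigma[\tilde\ell_wp]\big\|\le C\epsilon.\tag{5}$$

*Proof.* (a) Suppose first that $P\wedge Q^*=0$. Then the rational function $\lambda(w)=Q^*(w,p)/P(w,p)$ is the same for all $p$ with $P(\cdot,p)\not\equiv0$.

Fix $w\in\mathbb C\cup\{\infty\}$. The products $\tilde\ell_wp$, with $p$ complex, form a subspace of dimension $T-1>T/2$. Hence $\Sigma[\tilde\ell_wp]\ne0$ for some $p$. For finite $w$, this shows that $\lambda$ has no pole at $w$. For $w=\infty$, it gives a denominator of degree $2d$, so $\lambda$ is bounded at infinity. Thus $\lambda$ is constant.

Consequently, $\|P\wedge Q^*\|$ is positive on the compact set of triples $(\tilde\theta,\Sigma,Q^*)$ with $Q^*\perp P$ and $\|Q^*\|=1$. Its minimum on that set gives the bound.

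(b) If the polynomial is zero, the quadratic form $\Sigma^*$ vanishes on infinitely many distinct hyperplanes $\ell_w\mathcal P_{T-2}$, so $\Sigma^*=0$. Compactness gives uniformity.

(c) By (a), $\|Q-\lambda P\|\le C\epsilon$ for some real $\lambda$. By (b), the norms of $P$ and $Q$ lie in $[1/C,C]$. Both polynomials are nonnegative at real arguments. For small $\epsilon$ these facts force $\lambda\in[1/C,C]$. ∎

*Proof of Lemma 1.* The left side of the inequality is bounded, so we may take $\epsilon=\|P\wedge Q\|$ small and use (5).

*A linear map between the filters.* Write $\ell_w=\alpha-w\gamma$, where $\alpha=x-\phi$ and $\gamma=\rho x+\xi$. The pair $(\alpha,\gamma)$ is a basis of $\mathcal P_1$ with determinant $\Delta$ relative to $(x,1)$. Define $M:\mathcal P_1\to\mathcal P_1$ by $M\alpha=\tilde\alpha$ and $M\gamma=\tilde\gamma$. Then $\|M\|\le C$ and $\det M=\tilde\Delta/\Delta\ge1/C$. Homogenizing (5) in $w$ gives

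$$\big|\Sigma^*[\ell p]-\Sigma[(M\ell)p]\big|\le C\epsilon\,\|\ell\|^2\|p\|^2\tag{6}$$

for all complex $\ell$ and $p$ of degree at most one.

*Exchanging the two factors.* The term $\Sigma^*[\ell p]$ is symmetric in $\ell$ and $p$. Hence the polynomial $\Sigma[(M\ell)p]-\Sigma[\ell(Mp)]$ has norm at most $C\epsilon$.

The map $(\ell,p)\mapsto(M\ell)p-\ell(Mp)$ is bilinear and alternating. It therefore equals $[\ell,p]\,\chi$, where $[\ell,p]$ is the determinant in the basis $(\alpha,\gamma)$ and

$$\chi=(M\alpha)\gamma-\alpha(M\gamma)\in\mathcal P_2 .$$

A symmetric bilinear form on $\mathcal P_1$ is a linear function of the product of its arguments. So there is a linear functional $\mathcal L$ on $\mathcal P_2$ with

$$\mathcal L(\ell p)=\big\langle\chi,\ (M\ell)p+\ell(Mp)\big\rangle_\Sigma .$$

Factoring the difference of squares gives

$$\Sigma[(M\ell)p]-\Sigma[\ell(Mp)]=[\ell,p]\,\mathcal L(\ell p).$$

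The polynomial $[\ell,p]$ is $\Delta^{-1}$ times a fixed nonzero polynomial, and multiplication by it is injective. Thus $\|\mathcal L\|\le C\epsilon$. By the Cayley–Hamilton identity $M^2=(\operatorname{tr}M)M-(\det M)I$,

$$\mathcal L(\chi)=\big\langle\chi,\ (M^2\alpha)\gamma-\alpha(M^2\gamma)\big\rangle_\Sigma=(\operatorname{tr}M)\,\Sigma[\chi].$$

Since $\Sigma[\chi]\ge\|\chi\|^2/K$ and $|\mathcal L(\chi)|\le C\epsilon\|\chi\|$, we obtain

$$|\operatorname{tr}M|\,\|\chi\|\le C\epsilon.\tag{7}$$

*A lower bound on the trace.* If $M$ has real eigenvalues, then $(\operatorname{tr}M)^2\ge4\det M\ge1/C$. Otherwise let $M\zeta=\nu\zeta$, with $\nu\notin\mathbb R$ and $\|\zeta\|=1$. The polynomial $\zeta\bar\zeta$ is real, with norm in $[1/C,C]$. Taking $\ell=\zeta$ and $p=\bar\zeta$ in (6),

$$0\le\Sigma^*[\zeta\bar\zeta]\le\operatorname{Re}(\nu^2)\,\Sigma[\zeta\bar\zeta]+C\epsilon .$$

So $\operatorname{Re}(\nu^2)\ge-C\epsilon$, and $(\operatorname{tr}M)^2=2\operatorname{Re}(\nu^2)+2\det M\ge1/C$ for small $\epsilon$. In both cases, (7) gives $\|\chi\|\le C\epsilon$.

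*Recovering the parameters.* We have $\chi=(\phi-\tilde\phi)\gamma+\alpha(\gamma-\tilde\gamma)$. Its value at $x=\phi$ is $(\phi-\tilde\phi)\Delta$, so $|\tilde\phi-\phi|\le C\epsilon$. It follows that $\|\tilde\gamma-\gamma\|\le C\epsilon$, and hence $\|\tilde\theta-\theta\|\le C\epsilon$. Now (5) gives $\|(\Sigma^*-\Sigma)[\ell_wp]\|\le C\epsilon$, and Lemma A.1(b) gives $\|\Sigma^*-\Sigma\|\le C\epsilon$. ∎

## B Proof of Proposition 1

*Part 1.* It suffices to treat $T=2$. For small $\tau>0$, the linear equation

$$\Xi+\tau\Phi\Xi\Phi'=I+\tau\tilde\Phi\tilde\Phi'$$

has a symmetric solution close to $I$, which is positive definite. Let $\varepsilon_1,\varepsilon_2$ be independent centered Gaussian vectors with covariances $\tau I$ and $I$. Let $\tilde\varepsilon_1,\tilde\varepsilon_2$ be another such pair with covariances $\tau\Xi$ and $\Xi$.

The vectors $\varepsilon_2-\tilde\Phi\varepsilon_1$ and $\tilde\varepsilon_2-\Phi\tilde\varepsilon_1$ have the same law. Couple the two pairs so that these vectors coincide and the pairs are conditionally independent given their common value. This coupling is Gaussian. The matrix $\Phi-\tilde\Phi=(\phi-\tilde\phi)b(W)^{-1}$ is nonsingular, so we may set

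$$y_0=(\Phi-\tilde\Phi)^{-1}(\tilde\varepsilon_1-\varepsilon_1),\qquad y_t=\Phi y_{t-1}+\varepsilon_t .$$

Then $y_1-\tilde\Phi y_0=\tilde\varepsilon_1$. Since $\Phi$ and $\tilde\Phi$ commute, $y_2-\tilde\Phi y_1=\varepsilon_2-\tilde\Phi\varepsilon_1+\Phi\tilde\varepsilon_1=\tilde\varepsilon_2$. Both $u_t(\theta)=b(W)\varepsilon_t$ and $u_t(\tilde\theta)=b(W)\tilde\varepsilon_t$ have separable covariance.

*Part 2.* Let the $y_t$ be independent $\mathcal N(0,I_N)$. If $\Delta=0$, then $u_t(\theta)=b(W)(y_t-\phi y_{t-1})$, whose covariance is separable and positive definite.

*Part 3.* Let $z_t$ be the stationary Gaussian autoregression with coefficient matrix $\Phi/s$ and innovation covariance $I$, and set $y_t=s^tz_t$. This law is compatible with $\theta$. Since $\Phi$ is symmetric, $z_t$ is time reversible, so the vectors $z_{t-1}-(\Phi/s)z_t$ are independent $\mathcal N(0,I)$. Compatibility with $\tilde\theta$ follows from

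$$u_t(\tilde\theta)=\phi^{-1}\big(c(W)y_t-s^2b(W)y_{t-1}\big)=-\phi^{-1}s^{t+1}b(W)\big(z_{t-1}-(\Phi/s)z_t\big).$$

*Part 4.* Use the law of part 2. Let $J$ be the $T\times T$ matrix with $1/2$ on the two diagonals adjacent to the main diagonal and zeros elsewhere. Then $I\pm J\succ0$, and the residual covariance is

$$\tfrac12(I-J)\otimes\big(b(W)+c(W)\big)^2+\tfrac12(I+J)\otimes\big(b(W)-c(W)\big)^2 .\qquad∎$$

## C Proof of Proposition 2

Passing to leading blocks, we may take $T=3$. Rescale so that $\|\tilde\Sigma\|=1$. If $\tilde\Sigma=0$, use the pair $(I/\sqrt3,0)$ in place of $(\tilde\Sigma,\tilde S)$. Let $\epsilon$ be the maximum in the statement, and define

$$P_p(w,z)=\langle\tilde\ell_wp,\tilde\ell_zp\rangle_\Sigma,\qquad Q_p(w,z)=\langle\ell_wp,\ell_zp\rangle_{\tilde\Sigma}.$$

These polynomials are symmetric in $(w,z)$ and have degree at most one in each variable.

Take $\|p\|=1$ and $j\le3$. Multiply (2) by $p_tAW^j$ and sum over $t$. The resulting vector is a combination of the $AW^ku_t(\theta)$, $k\le4$, with coefficients given by the polynomial $w^j\tilde\ell_wp$. It is also a combination of the $AW^ku_t(\tilde\theta)$, with coefficients given by $w^j\ell_wp$. Computing the inner products of these vectors in both ways gives

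$$\big|S\{w^jz^kP_p\}-\tilde S\{w^jz^kQ_p\}\big|\le C\epsilon,\qquad 0\le j,k\le3 .$$

By linearity, for $\|p^*\|=1$ and $j,k\le2$,

$$\big|S\{w^jz^kP_pQ_{p^*}\}-\tilde S\{w^jz^kQ_pQ_{p^*}\}\big|\le C\epsilon .$$

Exchange $p$ and $p^*$ and subtract. The terms in $\tilde S$ cancel, leaving

$$\big|S\{w^jz^kR\}\big|\le C\epsilon,\qquad R=P_pQ_{p^*}-P_{p^*}Q_p .$$

The polynomial $R$ is symmetric, has degree at most two in each variable, and satisfies $R(w,w)=(P\wedge Q)(w,p,p^*)$. Since $S$ is within $\eta$ of a matrix satisfying (4),

$$\|P\wedge Q\|\le C\epsilon+C\eta\max_{\|p\|=\|p^*\|=1}\|R\| .$$

Now $R$ is polynomial in $(\tilde\theta,\tilde\Sigma)$, and it vanishes when $\tilde\theta=\theta$ and $\tilde\Sigma=\lambda\Sigma$. Lemma 1 therefore gives $\|R\|\le C\|P\wedge Q\|$. For small $\eta$ we conclude that $\|P\wedge Q\|\le C\epsilon$. A second application of Lemma 1 finishes the proof. ∎

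## D Proof of Theorem 3

*Linearization.* By Assumption 4, $\Psi_N$ is a quadratic polynomial whose coefficients converge in probability to those of a nonrandom polynomial $\Psi$. Let $\vartheta_N=(\theta_0,\Sigma,S_N)$. The proof of Theorem 2 gives $\Psi_N(\vartheta_N)=O_p(N^{-1/2})$. Hence $\vartheta_N$ converges to an interior point $\vartheta_0$ with $\Psi(\vartheta_0)=0$.

Taking probability limits in Proposition 2 gives $\|\theta-\theta_0\|\le C\|\Psi(\vartheta)\|$ for $\vartheta$ near $\vartheta_0$. The product $\tilde\Sigma\otimes\tilde S$ is then within $O(\|\Psi(\vartheta)\|)$ of its value at $\vartheta_0$. Its leading block is $\tilde S$, and its other blocks determine $\tilde\Sigma$. Thus $\|\vartheta-\vartheta_0\|=O(\|\Psi(\vartheta)\|)$, so the Jacobian $D$ of $\Psi$ at $\vartheta_0$ has full column rank.

The same reasoning and Theorem 2 give $\widehat\vartheta-\vartheta_N=O_p(N^{-1/2})$. Expanding the first-order condition $\widehat D'\Psi_N(\widehat\vartheta)=0$ yields

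$$\sqrt N(\widehat\theta-\theta_0)=\Gamma\sqrt N\,\Psi_N(\vartheta_N)+o_p(1),\qquad \Gamma=\operatorname{plim}\widehat\Gamma .$$

Let $r_i$ collect the $i$th entries of the vectors $W^jv_t$. Since $I-A$ has bounded rank, $\widehat G(\theta_0)=N^{-1}\sum_ir_ir_i'+O_p(N^{-1})$. Let $\Pi_\Sigma$ project off the space of vectors $\operatorname{vec}(\Sigma\otimes S)$ with $S$ symmetric. That space is spanned by the columns of $D$ belonging to $\tilde S$, so $\Gamma=\Gamma\Pi_\Sigma$. Likewise $\widehat\Gamma=\widehat\Gamma\Pi_{\widehat\Sigma}$.

Put $g_i=\Pi_\Sigma\operatorname{vec}(r_ir_i')$ and $\psi_i=\Gamma g_i$. We have $\mathbb E r_ir_i'=\Sigma\otimes S^{(i)}$, where $S^{(i)}_{jk}=(W^j\Omega W^{k\prime})_{ii}$. Hence $\mathbb Eg_i=0$, which proves the linear representation.

*Dependence bounds.* Write $r_i=\sum_lh_{il}e_l$ and $a_{il}=\|h_{il}\|$. The summability conditions in Assumption 4 are preserved under matrix products. So $(a_{il})$ has bounded row and column sums, and the parts of these sums with $\operatorname{dist}(i,l)>L$ are at most some $\tau(L)\to0$.

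Let $\partial_lf$ be the change in a random variable $f$ when $e_l$ is replaced by an independent copy. Then $\|r_i\|_{L^8}\le C$, $\|g_i\|_{L^4}\le C$ and $\|\partial_lg_i\|_{L^4}\le Ca_{il}$. The martingale decomposition along $e_1,\dots,e_N$ gives

$$|\operatorname{Cov}(f,f^*)|\le\sum_l\|\partial_lf\|_{L^2}\|\partial_lf^*\|_{L^2}.\tag{8}$$

In particular, $\|\mathbb Eg_ig_{i'}'\|\le C\sum_la_{il}a_{i'l}$. It follows that $V_N$ is bounded and

$$\frac1N\sum_{\operatorname{dist}(i,i')>L}\|\mathbb Eg_ig_{i'}'\|\le C\tau(L/2).\tag{9}$$

*Normality.* Define $g_i^L$ in the same way as $g_i$, keeping only the terms of $r_i$ with $\operatorname{dist}(i,l)\le L$. These vectors are centered for the same reason as $g_i$, and

$$\|\partial_l(g_i-g_i^L)\|_{L^2}\le Ca_{il}\big(\mathbf 1\{\operatorname{dist}(i,l)>L\}+\tau(L)\big).$$

By (8), the variance of $N^{-1/2}\sum_i(g_i-g_i^L)$ has norm at most $C\tau(L)^2$.

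For fixed $L$, the $g_i^L$ have a dependency graph of degree at most $n(2L)$. A sum of $N$ centered variables with bounded third absolute moments, a dependency graph of bounded degree and variance of order $N$ is asymptotically normal (Chen and Shao, 2004, Theorem 2.7). Apply this to linear combinations of $\Gamma g_i^L$ and then let $L\to\infty$. This gives $V_N^{-1/2}N^{-1/2}\sum_i\psi_i\Rightarrow\mathcal N(0,I)$.

*Covariance estimation.* Let $U_N=N^{-1}\sum_{\operatorname{dist}(i,i')\le L_N}g_ig_{i'}'$. By (9), its mean differs from $\operatorname{Var}(N^{-1/2}\sum_ig_i)$ by $o(1)$. Also $\|\partial_lU_N\|_{L^2}\le Cn(L_N)/N$, so by (8) its entries have variance $O(n(L_N)^2/N)=o(1)$.

It remains to replace $g_i$ by $\widehat g_i=\Pi_{\widehat\Sigma}\operatorname{vec}(\widehat r_i\widehat r_i')$. The differences $\widehat r_i-r_i$ are formed from the entries of

$$AW^j\big(u_t(\widehat\theta)-u_t(\theta_0)\big)-(I-A)W^jv_t,$$

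so $\sum_i\|\widehat r_i-r_i\|^2=O_p(1)$. Moreover, $\max_i\|r_i\|=O_p(N^{1/8})$ and $\widehat\Sigma-\Sigma=O_p(N^{-1/2})$. Hence $\sum_i\|\widehat g_i-g_i\|^2=O_p(N^{1/4})$. By the Cauchy–Schwarz inequality, the replacement changes $U_N$ by $O_p(n(L_N)N^{-3/8})=o_p(1)$. Since $\widehat\psi_i=\widehat\Gamma\widehat g_i$, we obtain $\widehat V-V_N=o_p(1)$. ∎

## E Proof of Theorem 5

Take $T=5$. We show that Lemma 1 holds for filters of order $d$. As a polynomial in $(w,x)$, $\ell$ is irreducible over $\mathbb C$ and involves both variables.

For a real polynomial $m_w(x)$ of degree at most $d$ in $w$ and at most one in $x$, let $\delta(w)=\det(\ell_w,m_w)$. Choose polynomials $a_1,a_2$ with $a_1b+a_2c=1$. Writing $m_w=m_1(w)x-m_2(w)$ and $\pi=a_1m_1+a_2m_2$, direct substitution gives

$$m_w\equiv\pi(w)\,\ell_w\pmod{\delta(w)}.\tag{10}$$

If $\delta=0$, then $m=\pi\ell$, and $\pi$ is constant because $\ell$ has degree $d$ in $w$.

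**Lemma E.1.** *Let $m^*$ be either $m$ or $\ell$, and let $\Sigma\succ0$. Suppose that $\langle m_wp,m_w^*p\rangle_\Sigma=\Sigma^*[\ell_wp]$ for some symmetric $\Sigma^*$, all $w$ and all $p\in\mathcal P_3$. If $\delta\ne0$, then there are $\kappa\in\mathbb R$ and $h\in\mathcal P_2$ such that*

$$m_w(x)m_w^*(x)-\kappa\,\ell_w(x)^2=\delta(w)h(x).\tag{11}$$

*Proof.* Choose a real $w_0$ with $\delta(w_0)\neq0$. Substitute $w_0+1/w$ for $w$, and multiply $\ell$, $m$ and $m^*$ by $w^d$. The hypothesis and the conclusion are unaffected, and the coefficients of $\ell$ remain coprime. We may therefore assume that $\deg\delta=2d$.

Let $\kappa(w)$ be the remainder modulo $\delta$ of $\pi^2$ if $m^*=m$, and of $\pi$ if $m^*=\ell$. By (10),

$$\Sigma^*[\ell_wp]\equiv\kappa(w)\,\Sigma[\ell_wp]\pmod{\delta(w)}.$$

Put $p=\ell_zp_0$ with $p_0\in\mathcal P_2$, exchange $w$ and $z$, and subtract. This shows that $(\kappa(w)-\kappa(z))\,\Sigma[\ell_w\ell_zp_0]$ lies in the ideal generated by $\delta(w)$ and $\delta(z)$.

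The polynomials $\Sigma[\ell_w\ell_zp_0]$, $p_0\in\mathcal P_2$, have no common complex zero, since $\Sigma$ cannot vanish on a three-dimensional subspace of $\mathbb C^5$. By the Nullstellensatz they generate the unit ideal. Hence $\kappa(w)-\kappa(z)$ itself lies in the ideal generated by $\delta(w)$ and $\delta(z)$. Its degree in each variable is below $2d$, so it is zero and $\kappa$ is constant. By (10), the left side of (11) is divisible by $\delta(w)$, and its degree in $w$ is at most $2d$. ∎

*Local uniqueness.* Suppose the hypothesis holds with $m^*=\ell$. If $\delta\ne0$, then $\ell\,(m-\kappa\ell)=\delta(w)h(x)$. The irreducible polynomial $\ell$ divides no nonzero polynomial in one variable, so $h=0$. Then $m=\kappa\ell$, contradicting $\delta\ne0$. Hence $\delta=0$, and $m$ is a constant multiple of $\ell$.

*Global uniqueness.* Suppose the hypothesis holds with $m=m^*=\tilde\ell$, where $\tilde\theta\in\Theta$ and $\Sigma^*\succeq0$. If $\delta\ne0$, take $\nu\in\mathbb C$ with $\nu^2=\kappa$, so that

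$$(\tilde\ell-\nu\ell)(\tilde\ell+\nu\ell)=\delta(w)h(x).$$

Neither factor on the left is zero. By unique factorization, they have the forms $2f_1(w)\zeta_1(x)$ and $2f_2(w)\zeta_2(x)$. Thus

$$\tilde\ell=f_1\zeta_1+f_2\zeta_2,\qquad \nu\ell=f_2\zeta_2-f_1\zeta_1 .$$

Since $\tilde\ell$ is not a product of a polynomial in $w$ and a polynomial in $x$, the pair $\zeta_1,\zeta_2$ is linearly independent and $\nu\neq0$. Hence $\tilde\ell_w=M\ell_w$, where $M\zeta_1=-\nu\zeta_1$ and $M\zeta_2=\nu\zeta_2$. The map $M$ is real because the $\ell_w$ with real $w$ span $\mathcal P_1$.

Comparing the coefficients of $w^0$ and $w^1$ gives $\det M=\tilde\Delta/\Delta>0$, so $\kappa=-\det M<0$. The identity $\Sigma^*[\ell p]=\Sigma[(M\ell)p]$ holds for infinitely many directions $\ell\in\mathcal P_1$, and hence for all complex $\ell$. Taking $\ell=\zeta_1$ and $p=\bar\zeta_1$ gives $\Sigma^*[\zeta_1\bar\zeta_1]=\kappa\,\Sigma[\zeta_1\bar\zeta_1]<0$, a contradiction. Therefore $\delta=0$, and the normalization $b(0)=\tilde b(0)=1$ gives $\tilde\theta=\theta$.

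*The uniform bound.* Suppose that $\|\tilde\theta-\theta\|\le C\|P\wedge Q\|$ fails for every $C$. Then along some sequence, $t_n=\|\tilde\theta_n-\theta_n\|>0$ and $\|P_n\wedge Q_n\|=o(t_n)$. Take $\Sigma_n^*$ from Lemma A.1(c), and pass to a subsequence along which $\theta_n$, $\tilde\theta_n$, $\Sigma_n$ and $\Sigma_n^*$ converge. By (5) and global uniqueness, $t_n\to0$.

Along a further subsequence, $(\tilde\ell^{\,n}-\ell^n)/t_n$ converges to some $m\ne0$ whose coefficient of $w^0x$ is zero. By (5),

$$\Sigma_n[\tilde\ell^{\,n}_wp]-\Sigma_n[\ell^n_wp]=(\Sigma_n^*-\Sigma_n)[\ell_w^np]+o(t_n).$$

Lemma A.1(b) shows that $(\Sigma_n^*-\Sigma_n)/t_n$ is bounded. Any limit point $\dot\Sigma$ satisfies $2\langle m_wp,\ell_wp\rangle_\Sigma=\dot\Sigma[\ell_wp]$. By local uniqueness, $m$ is a multiple of $\ell$, whose coefficient of $w^0x$ is one. So $m=0$, a contradiction. The bound on $\tilde\Sigma$ follows as in the last step of Appendix A.

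*Completion.* If $W$ has $4d+1$ distinct real eigenvalues, the first paragraph of the proof of Theorem 1 gives $P\wedge Q=0$, since its degree in $w$ is at most $4d$. Identification follows. Appendix C applies with $T=5$, with $I/\sqrt5$ in place of $I/\sqrt3$, and with the degree and index bounds $1,2,3,4$ replaced by $d,2d,3d,4d$. This gives Proposition 2. The proofs of Theorems 2 and 3 then apply with only the dimensions changed. ∎
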